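\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\val}[1]{\operatorname{val}(#1)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Faster Learning-Augmented Maximum Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how quickly a predicted flow can be turned into a maximum flow. For a network with $n$ nodes and $m$ edges, and a prediction at $\ell_1$ distance $\eta$ from an optimal solution, Polak and Zub gave an $O(m\eta)$ time algorithm. We give a Las Vegas algorithm with expected running time $O(m\log\eta+n^{1+\varepsilon}\eta^2)$, for every fixed $\varepsilon>0$. On graphs with $m\ge n^{1+\delta}$ this is $O(m\log\eta)$ for all errors up to $n^{\delta/3}$. In that range the dependence on the error improves exponentially, and the bound is also below that of the recent near-linear time algorithm that uses no predictions. For graphs of arbitrary density we give a deterministic $O(m\sqrt{\eta})$ time algorithm. Neither algorithm needs the prediction to satisfy capacity constraints or flow conservation.
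\end{abstract}

\section{Introduction}

Maximum flow is often computed many times on networks that resemble one another. Earlier solutions then suggest roughly how much flow each edge should carry, and one would like to pay only for correcting that suggestion.

Polak and Zub~\cite{PZ} and, independently, Davies, Moseley, Vassilvitskii, and Wang~\cite{DMVW} made this precise. They showed that a prediction with $\ell_1$ error $\eta$ can be corrected in $O(m\eta)$ time, spending one graph search per unit of error. Meanwhile, algorithms that ignore the prediction have become very fast: for polynomially bounded capacities, Wice~\cite{Wice} recently obtained expected time $m\log^{O(1)}n$. The $O(m\eta)$ bound is therefore an advantage only while the error is polylogarithmic. Is a linear dependence on the error necessary? Can a prediction with polynomially large error still be useful?

We show that the linear dependence is never necessary, and that on polynomially dense graphs the answer to the second question is yes.

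\subsection{Our results}

We start with the problem and the error measure.

\begin{definition}
A \emph{network} is a directed graph $G=(V,E)$ with a source $s$, a sink $t$, and capacities $c\in\mathbb{Z}_{\ge0}^E$. A \emph{flow} is a vector $g$ with $0\le g\le c$ whose inflow equals its outflow at every node other than $s$ and $t$. Flows are integral unless stated otherwise. The \emph{value} $\val{g}$ is the net outflow of $s$, and the \emph{norm} of $g$ is $\|g\|_1$. A \emph{prediction} is any vector $f\in\mathbb{Z}^E$. Its \emph{error} is
\[\eta=\max\big\{2,\ \min\{\|f-f^*\|_1 : f^*\text{ is a maximum flow}\}\big\}.\]
\end{definition}

We write $n=|V|$ and $m=|E|$, and assume that the input has no isolated nodes. We use a word RAM whose words can hold the input numbers and indices, and which draws a uniformly random integer from a given range in constant time. The algorithms are not given $\eta$.

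Our first result, proved in Section~\ref{sec:sqrt}, holds for all graphs.

\begin{restatable}{theorem}{thmsqrt}\label{thm:sqrt}
Given a network and a prediction with error $\eta$, a maximum flow can be computed deterministically in time $O(m\sqrt{\eta})$.
\end{restatable}

Our main result, proved in Section~\ref{sec:dense}, reduces the factor multiplying $m$ to a logarithm.

\begin{restatable}{theorem}{thmdense}\label{thm:dense}
Fix $\varepsilon>0$. Given a network and a prediction with error $\eta$, a maximum flow can be computed by a Las Vegas algorithm in expected time
\[O\big(m\log\eta+n^{1+\varepsilon}\eta^2\big).\]
\end{restatable}

The hidden constant depends only on $\varepsilon$. In particular, the first term contains no factor of $\log n$. Using Wice's algorithm for large errors gives the following consequence.

\begin{corollary}\label{cor:dense}
Fix $\delta>0$. On networks with $m\ge n^{1+\delta}$, a maximum flow can be computed in expected time $O(m\log\eta)$ when $\eta\le n^{\delta/3}$, and in expected time $O(m\log^{O(1)}\eta)$ for every $\eta$.
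\end{corollary}

We use the same predictions and the same distance as~\cite{PZ,DMVW}, so the learning procedures of those papers can be used with our algorithms unchanged.

The idea behind Theorem~\ref{thm:dense} is as follows. We run the classical primal-dual method for minimum cost flow, which changes node potentials over roughly $\eta$ rounds. An edge is needed in a round only if the potential drops steeply along it. We attach a discrete logarithmic barrier to a random sample of the edges, and make those edges cheaper to use. As a result, few edges are ever steep, and most potential differences change slowly. The rounds split into $O(\log\eta)$ epochs, and during an $\alpha$ fraction of an epoch only about $\alpha^2m$ differences change noticeably, on average. A data structure uses this to find the needed edges in all rounds while inspecting an average edge $O(1)$ times per epoch.

\subsection{Related work}

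\paragraph{Maximum flow algorithms.}
Chen et al.~\cite{CKLPPS} solved maximum flow and minimum cost flow in almost-linear time. We use two later results. Part~(b) is needed only for the second bound in Corollary~\ref{cor:dense}.

\begin{theorem}\label{thm:known}
Consider a minimum cost flow instance with $n$ nodes and $m$ edges, integral capacities and demands of absolute value at most $U\ge2$, and integral costs of absolute value at most $C\ge2$. An optimal integral flow can be found
\begin{enumerate}[label=(\alph*),nosep]
\item deterministically in time $(m+n)^{1+o(1)}\log U\log C$~\cite{BCK};
\item in expected time $O((m+n)\log^{O(1)}(n+U+C))$~\cite[Theorem~2.1]{Wice}.
\end{enumerate}
\end{theorem}

The bound in~(b) comes from $O(\log^2(n+U+C))$ calls to a subroutine that has polylogarithmic overhead of its own, so it exceeds $m\log n$. Li~\cite{Li} combines edge reweighting, sampling, and augmenting paths to solve uncapacitated instances of value $F$ in time $(m+nF)n^{o(1)}$. His bound also separates $m$ from the amount of flow, but with an $n^{o(1)}$ factor on $m$.

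\paragraph{Learning-augmented maximum flow.}
Dinitz et al.~\cite{DILMV} showed how predicted dual solutions speed up weighted matching. The papers~\cite{PZ,DMVW} use primal predictions for maximum flow. Polak and Zub require the prediction to satisfy flow conservation, while Davies et al.\ do not. Davies, Vassilvitskii, and Wang~\cite{DVW} warm-start push-relabel in $O(n^2\eta)$ time, and their bound holds also for a finer error measure. To our knowledge, no earlier warm start for maximum flow has a sublinear dependence on $\eta$ without an additional factor that grows with the graph.

\paragraph{Origins of the techniques.}
Section~\ref{sec:reduction} follows the two-step plan of~\cite{PZ,DMVW}, except that we must also control the norm of the first correction. Section~\ref{sec:sqrt} uses relaxed complementary slackness as in~\cite{GabowT,GoldbergT}, with the counting argument of Hopcroft and Karp~\cite{HK}. In Section~\ref{sec:dense}, the primal-dual method is Ford and Fulkerson's~\cite{FF}, and sampling constraints so that few others are violated goes back to Clarkson~\cite{Clarkson}. The slow change of slacks under a logarithmic barrier, and lazy updates based on it, come from interior-point methods~\cite{CLS,BLN}. In~\cite{BLN} large changes of potential differences are detected by expander decompositions, at a polylogarithmic cost per edge. We obtain constant cost per edge from a variant of the clustering of Baswana and Sen~\cite{BS}.

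\section{From predictions to short flows}\label{sec:reduction}

A network is \emph{$\lambda$-short} if it has a maximum flow of norm at most $\lambda$. Its maximum flow value is then at most $\lambda$ as well. A \emph{solver with time bound $\tau$} takes a network and an integer $\lambda\ge2$ and stops within $O(\tau(\lambda))$ steps. If the network is $\lambda$-short, then with probability at least $7/8$ it returns a maximum flow of norm at most $C\lambda$, where $C\ge1$ is an integer constant. Since a solver can be stopped by a timer, it suffices to analyze it on $\lambda$-short networks. All our time bounds are explicit nondecreasing functions of $\lambda$, and are at least linear in the input size.

\begin{lemma}\label{lem:reduction}
Suppose there is a solver with time bound $\tau$ for networks with at most $n+2$ nodes and $2m+n$ edges. Then a prediction with error $\eta$ can be turned into a maximum flow by a Las Vegas algorithm in expected time $O(\tau(O(\eta)))$. A deterministic solver gives a deterministic algorithm.
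\end{lemma}

\begin{proof}
Let $f^*$ be a maximum flow closest to the prediction. Clip each predicted value to $[0,c(e)]$, and call the result $f_0$. Then $\|f_0-f^*\|_1\le\min\{\eta,\|c\|_1\}$. We first describe one attempt, given a guess $\mu\ge\|f_0-f^*\|_1$.

\paragraph{First step: feasibility.}
Take the residual network of $f_0$, which has a forward copy of each edge $e$ with capacity $c(e)-f_0(e)$ and a backward copy with capacity $f_0(e)$. Identify $s$ with $t$. Let $b(v)$ be the inflow minus the outflow of $f_0$ at $v$. Add a new source with an edge of capacity $b(v)$ to each $v$ with $b(v)>0$, and a new sink with an edge of capacity $-b(v)$ from each $v$ with $b(v)<0$.

The difference $f^*-f_0$ gives a flow saturating all the new edges. As $\|b\|_1\le2\mu$, this network is $3\mu$-short. We call the solver and apply its answer to $f_0$. On success we get a flow $f_1$ in the original network with $\|f_1-f^*\|_1\le(3C+1)\mu$.

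\paragraph{Second step: optimization.}
The difference $f^*-f_1$ gives a maximum flow in the residual network of $f_1$, so that network is $(3C+1)\mu$-short. We call the solver again and apply its answer to $f_1$. Both calls succeed with probability at least $3/4$. Whatever the guess was, we accept the result only after checking, in $O(m)$ time, that it is a flow with no augmenting path.

\paragraph{Running time analysis.}
Put $C'=3C+1$. Attempt $j=0,1,\ldots$ has budget $2^j\tau(2C')$. It uses the largest power of two $\mu\le2\|c\|_1+2$ for which $\tau(C'\mu)$ is within the budget. Once the budget reaches $\tau(2C'\eta)$, every guess is valid. From then on the budgets double while each attempt fails with probability at most $1/4$. The expected total time is thus $O(\tau(2C'\eta))$.
\end{proof}

For large $\lambda$ we will use the following \emph{cold start}. Lower all capacities above $\lambda$ to $\lambda$, give every edge cost $1$, and add an edge $(t,s)$ of capacity $\lambda$ and cost $-n$. In a $\lambda$-short network, a minimum cost circulation yields a maximum flow of norm at most $\lambda$. By Theorem~\ref{thm:known} this takes deterministic time $(m+n)^{1+o(1)}\log\lambda$, or expected time $O((m+n)\log^{O(1)}(n+\lambda))$.

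Both solvers below maintain integral node \emph{potentials} $y$. The \emph{drop} along an edge $e=(u,v)$ is $z_e=y(u)-y(v)$. Every flow $g$, integral or not, satisfies
\begin{equation}\label{eq:identity}
\sum_e g(e)z_e=(y(s)-y(t))\cdot\val{g}.
\end{equation}
When describing a solver, we write $n,m,c$ for the parameters of its input, $F$ for the maximum flow value, and $g^*$ for a maximum flow of norm at most $\lambda$.

\section{Warm-starting blocking flows}\label{sec:sqrt}

\thmsqrt*

By Lemma~\ref{lem:reduction}, the theorem follows from the next lemma.

\begin{lemma}\label{lem:sqrt}
Given $\lambda$ and a $\lambda$-short network, a maximum flow of norm at most $3\lambda$ can be found deterministically in time $O((m+n)\sqrt\lambda)$.
\end{lemma}

\begin{proof}
If $\lambda>m+n$, the deterministic cold start is fast enough. Otherwise we start from $g=0$ and $y=0$, and maintain
\begin{equation}\label{eq:relaxed}
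g(e)<c(e)\ \Rightarrow\ z_e\le2,\qquad\qquad g(e)>0\ \Rightarrow\ z_e\ge1.
\end{equation}
Give the forward residual copy of $e$ \emph{slack} $2-z_e$, and the backward copy slack $z_e-1$. We consider only copies of positive residual capacity, so slacks are nonnegative. Copies of slack zero are \emph{admissible}.

In round $i=0,\ldots,2\lambda$ we augment along admissible $s$-$t$ paths until none is left. Then we add $1$ to the potentials of the set $S$ of nodes reachable from $s$ by admissible edges. During the augmentations of round $i$ we have $y(s)=i$ and $y(t)=0$.

\paragraph{Correctness.}
The reverse of an admissible edge has slack $1$, so augmenting preserves~\eqref{eq:relaxed} and creates no admissible edges. Raising $S$ lowers only the slacks of edges leaving $S$, which were positive, so it also preserves~\eqref{eq:relaxed}. After the raise no admissible edge enters $S$. By induction, the admissible graph is always acyclic.

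Apply~\eqref{eq:identity} to $g^*$ and $g$. By~\eqref{eq:relaxed}, $z_e\le2$ where $g^*(e)>g(e)$, and $z_e\ge1$ where $g^*(e)<g(e)$. Hence, whenever $y(s)=i$,
\begin{equation}\label{eq:gap}
0\le i\,(F-\val{g})\le2\lambda-\sum_e\max\{g(e)-g^*(e),0\}.
\end{equation}
So $\|g\|_1\le3\lambda$ at all times. At the end $y(s)=2\lambda+1$, which forces $\val{g}=F$.

\paragraph{Running time analysis.}
Call a round \emph{productive} if it augments. By~\eqref{eq:gap}, at most $2\sqrt\lambda$ units of flow are missing after $\lceil\sqrt\lambda\rceil$ rounds, so $O(\sqrt\lambda)$ rounds are productive. Depth-first search in the acyclic admissible graph performs such a round in time $O(m+n)$ plus the total length of the augmenting paths.

Regard each augmentation as sending one unit. A path in round $i$ with $a$ forward and $b$ backward edges has $2a-b=i$, so its length is $a+b=2i-3(a-b)$. Over all paths, the terms $a-b$ add up to the final norm, which is nonnegative. A path used when $r$ units are missing has $i\le2\lambda/r$. The total length is therefore at most $\sum_{r=1}^{F}4\lambda/r=O(\lambda\log\lambda)$.

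Finally, consider a maximal run of unproductive rounds. Let $d$ be the distance from $s$ at its beginning, with slacks as lengths. Each round lowers every positive distance by one. So the run lasts $D$ rounds, where $D$ is the smaller of $d(t)$ and the number of rounds left, and it raises $y(v)$ by $\max\{D-d(v),0\}$. Dijkstra's algorithm with $2\lambda+2$ buckets performs the whole run in time $O(m+n+\lambda)$. There are $O(\sqrt\lambda)$ runs, and $\lambda\le m+n$.
\end{proof}

\section{Warm-starting the primal-dual method}\label{sec:dense}

\thmdense*

We construct a solver with time bound $m\log\lambda+n^{1+\varepsilon}\lambda^2$. Throughout, the input is $\lambda$-short. In linear time we delete loops and edges of capacity zero, merge parallel edges, and lower capacities above $\lambda$ to $\lambda$. This preserves $F$ and shortness, and flows lift back with the same norm. Now $m\le n^2$. We also round $\lambda$ up to a power of two.

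Fix an integer $k>1/\varepsilon$. Hidden constants may depend on $k$. Let $Q$ be the least power of two that is at least $\log_2^3n$, and put
\[R=64Q\lambda,\qquad A=64\lceil n^{1+1/k}\rceil,\qquad M=AQ\lambda.\]
If $M\ge m$, or if $n$ is below a suitable constant, the deterministic cold start takes time $O(n^{1+\varepsilon}\lambda^2)$. We may thus assume that $n$ is large and $M<m$. In particular,
\begin{equation}\label{eq:params}
\lambda\le R\le n\le M/R=A/64.
\end{equation}

\subsection{The algorithm}

For an integer $z$ let $\sigma(z)=Q+|z|$. For $|j|\le R$, let $\kappa_j$ be $1/\sigma(j)^2$ rounded up to a multiple of $1/(Q+R)^2$. Then $1/\sigma(j)^2\le\kappa_j\le2/\sigma(j)^2$, and hence
\begin{equation}\label{eq:kappa}
\sum_{j\le z}\kappa_j\le\frac4{\sigma(z)}\quad\text{for }z\le0,\qquad\qquad\sum_j\kappa_j\le\frac8Q\le1.
\end{equation}

Let $T$ contain each edge independently with probability $p=M/m$. We define an auxiliary network with costs on the same nodes. We call its edges \emph{arcs}, and allow fractional flows in it.
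\begin{itemize}
\item Each edge $e=(u,v)$ gives a \emph{main} arc $(u,v)$ of capacity $Ac(e)$. Its cost is $Q$ if $e\in T$, and $2Q$ otherwise.
\item Each $e=(u,v)\in T$ gives, for every integer $j$ with $|j|\le R$, a \emph{side} arc $(u,v)$ of capacity $\kappa_j$ and cost $j$. These arcs form the barrier.
\item Each $e=(u,v)\in T$ gives two \emph{helper} arcs $(t,u)$ and $(v,s)$ of capacity $1$ and cost $0$.
\end{itemize}
Write $q_a$ for the cost of an arc $a$. We maintain a flow $x$ and potentials $y$ such that
\begin{equation}\label{eq:cs}
z_a<q_a\ \Rightarrow\ x(a)=0,\qquad\qquad z_a>q_a\ \Rightarrow\ a\text{ is saturated}.
\end{equation}
An arc with $z_a=q_a$ is \emph{tight}. Initially $y=0$, the side arcs of negative cost are saturated, each helper arc carries $\sum_{j<0}\kappa_j$, and all other arcs are empty. This is a flow, of nonpositive value, and it satisfies~\eqref{eq:cs}.

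We perform $R$ rounds. Each round augments $x$ by a maximum $s$-$t$ flow in the residual network of the tight arcs. It then adds $1$ to the potentials of the set $S$ of nodes still reachable from $s$ in that residual network. Tight arcs leaving $S$ are saturated, tight arcs entering $S$ are empty, and all drops and costs are integers. So~\eqref{eq:cs} is preserved.

Let $x^i,y^i,z^i$ describe the state at \emph{time} $i$, that is, after $i$ rounds. We have $y^i\in\{0,\ldots,i\}^V$, $y^i(s)=i$, and $y^i(t)=0$. The maximum flows are computed by Theorem~\ref{thm:known}(a), with capacities multiplied by $(Q+R)^2$ and arcs listed in a fixed order. Consequently, \emph{the whole sequence of states is determined by $T$}.

An edge $e$ is \emph{steep} at time $i$ if $z^i_e>Q$, and \emph{active} if $z^i_e\ge2Q$. If an edge is neither sampled nor active, its only arc is empty and not tight. A round therefore needs only $T$ and the active edges.

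At the end, let $K$ consist of $T$ and the edges active at time $R$, with capacities $c$. We apply Lemma~\ref{lem:sqrt} to $K$ with parameter $54\lambda$ and return the result.

\subsection{Correctness}

\begin{lemma}\label{lem:value}
Suppose $|T|\le2M$. For $1\le i\le R$,
\[AF-10M/i\le\val{x^i}\le AF+M/R.\]
At time $i$ the flows on main arcs sum to at most $11A\lambda$, and at most $11\lambda$ edges of $T$ are steep.
\end{lemma}

\begin{proof}
At most $F$ edges leave the source side of a minimum cut of the input, and no helper arc leaves it. By~\eqref{eq:kappa} and~\eqref{eq:params}, $\val{x^i}\le AF+F\le AF+M/R$.

We omit the index $i$ from $x$ and $z$. By~\eqref{eq:cs}, $x(a)$ maximizes $x(a)(z_a-q_a)$ among the values allowed by the capacity of $a$. Comparing with $Ag^*$ and using~\eqref{eq:identity}, we get
\[\sum_{a\text{ main}}x(a)(z_a-q_a)\ge AiF-2QA\lambda=AiF-2M.\]
A helper arc has $z_a\le0=q_a$, so $x(a)z_a=0$. The side arcs of an edge $e\in T$ contribute at least $-4$ to $\sum_ax(a)z_a$. Indeed, their contribution is nonnegative if $z_e\ge0$, and otherwise they carry at most $4/\sigma(z_e)$ in total, by~\eqref{eq:cs} and~\eqref{eq:kappa}. Main arcs cost at least $Q$, so~\eqref{eq:identity} gives
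\[i\cdot\val{x}\ge AiF-10M+Q\sum_{a\text{ main}}x(a).\]
This proves the lower bound. Combined with the upper bound, it also gives $\sum_{a\text{ main}}x(a)\le11M/Q=11A\lambda$. Finally, the main arc of a steep edge of $T$ is saturated, so it carries at least $A$.
\end{proof}

\begin{lemma}\label{lem:final}
If $|T|\le2M$, then $K$ has maximum flow value $F$ and is $54\lambda$-short.
\end{lemma}

\begin{proof}
Assume $F\ge1$, as otherwise the claim is trivial. Decompose $x^R$ into cycles and simple paths between $s$ and $t$, and keep only the paths from $s$ to $t$. They use no helper arcs, and their total value is at least $\val{x^R}\ge A(F-10/64)$. Replace each arc by its underlying edge and divide by $A+1$. The arcs of an edge $e$ have total capacity at most $Ac(e)+1\le(A+1)c(e)$, so we obtain a fractional flow $g$ in $K$. Its value is at least
\[F-\frac{10}{64}-\frac F{A+1}>F-\frac12.\]
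The flows on side arcs sum to at most $2M\cdot8/Q=16A\lambda$, so $\|g\|_1\le27\lambda$.

The flow polytope is integral, so $g$ is the expectation of a random integral flow in $K$. That flow has integral value at most $F$, hence value exactly $F$ with probability more than $1/2$. One of the outcomes of value $F$ must have norm at most $54\lambda$.
\end{proof}

\subsection{Few drops change quickly}

All intervals below are intervals of integers. The \emph{epochs} are the intervals $[H,2H)$ for $H=Q,2Q,4Q,\ldots,R/2$. There are $O(\log\lambda)$ of them, and no edge is active before the first one. Halving each epoch repeatedly, down to single times, gives a binary tree of \emph{windows}. There are fewer than $2R$ windows, and the trees have depth $O(\log n)$.

An edge $e$ \emph{$\beta$-shifts} on a window $[a,b)$ if $|z_e^b-z_e^a|>\beta\sigma(z_e^a)$. The next lemma is the purpose of the side arcs.

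\begin{lemma}\label{lem:shift}
For $1/Q\le\beta\le1$, the number of edges of $T$ that $\beta$-shift on $[a,b)$ is at most $8\beta^{-2}(b-a)(\val{x^b}-\val{x^a})$.
\end{lemma}

\begin{proof}
By~\eqref{eq:identity}, summing over all arcs $h$,
\[\sum_h(x^b(h)-x^a(h))(z^b_h-z^a_h)=(b-a)(\val{x^b}-\val{x^a}).\]
Every summand is nonnegative by~\eqref{eq:cs}. Suppose $e\in T$ $\beta$-shifts, and let $\sigma=\sigma(z^a_e)$. There are $\lfloor\beta\sigma\rfloor\ge\beta\sigma/2$ integers $j$ strictly between $z^a_e$ and $z^b_e$ with $|j-z_e^a|\le\beta\sigma$. For each of them, the side arc of cost $j$ has capacity at least $1/(2\sigma)^2$. It is empty at one of the two times and saturated at the other. Together these arcs contribute at least $(\beta\sigma/2)\cdot(2\sigma)^{-2}\cdot\beta\sigma=\beta^2/8$.
\end{proof}

We now pass from the sample to all edges, and from the ends of a window to all times within it. Put $\gamma=1/(8k)$. An edge $e$ is \emph{restless} in a window $I$ if $|z_e^{i'}-z_e^i|>\gamma\sigma(z_e^i)$ for some $i,i'\in I$. Let $X_I$ be the set of these edges. Also put $\rho=(n\log n)/p$, and note that
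\begin{equation}\label{eq:rho}
R\rho\le m\,n^{-1/k}\log n.
\end{equation}

\begin{lemma}\label{lem:good}
With probability at least $15/16$ the sample is \emph{good}, meaning that $|T|\le2M$, at each time $O(\rho)$ edges are steep, and $\sum_I|X_I|=O(m\log\lambda)$, where the sum is over all windows.
\end{lemma}

\begin{proof}
Let $\beta_j=\gamma/(16j^2)$ for $1\le j\le\log_2R$. Then $\sum_j\beta_j<\gamma/8$, and $\beta_j\ge1/Q$ because $n$ is large.

The set of steep edges is determined by one vector in $\{0,\ldots,R\}^V$. The set of edges that $\beta_j$-shift is determined by two such vectors and $j$. All these sets therefore lie in a family of $\exp(O(n\log n))$ sets that does not depend on $T$. For a fixed set $X$, the Chernoff bound gives $\Pr[|X\cap T|<p|X|/2]\le\exp(-p|X|/8)$. We take a union bound over the members of the family whose size exceeds a large constant times $\rho$, and apply the Chernoff bound also to $|T|$. With probability at least $15/16$ we have $|T|\le2M$ and
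\begin{equation}\label{eq:uniform}
|X|\le2|X\cap T|/p+O(\rho)\qquad\text{for every $X$ in the family}.
\end{equation}
Assume this holds. The bound on steep edges follows from Lemma~\ref{lem:value} and $\lambda\le n$.

We claim that an edge restless in $I=[a,a+\ell)$ must, for some $j\ge1$, $\beta_j$-shift on a subwindow of $I$ of length $\ell2^{-j}$. Suppose $e$ does not. By the binary expansion of $i-a$, every $i\in I$ is reached from $a$ by crossing subwindows of distinct lengths. Crossing one of length $\ell2^{-j}$ multiplies $\sigma(z^a_e)+|z_e-z^a_e|$ by at most $1+\beta_j$. Thus
\[|z^i_e-z^a_e|\le(\exp(\gamma/8)-1)\,\sigma(z^a_e)\le\tfrac\gamma4\,\sigma(z^a_e)\qquad\text{for all }i\in I.\]
It follows that $\sigma(z^i_e)\ge\sigma(z^a_e)/2$ and $|z^{i'}_e-z^i_e|\le\gamma\sigma(z_e^i)$ for all $i,i'\in I$, which proves the claim.

Fix an epoch $[H,2H)$ and numbers $\ell,j$. The windows of length $\ell2^{-j}$ partition the epoch, and $\val{x^{2H}}-\val{x^H}\le11M/H$ by Lemma~\ref{lem:value}. By Lemma~\ref{lem:shift}, the total number of $\beta_j$-shifts of sampled edges on these windows is $O(j^42^{-j}\ell M/H)$. Summing over $j$ and over the powers of two $\ell\le H$ gives $O(M)$.

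By~\eqref{eq:uniform}, the corresponding count for all edges is $O(M/p)=O(m)$ per epoch, plus $O(\rho)$ for each pair of a window and a subwindow. There are $O(R\log n)$ such pairs overall, so by~\eqref{eq:rho} they add $O(m)$.
\end{proof}

\subsection{Watching many edges at once}

For any node $h$, the drop along $(u,v)$ equals $(y(u)-y(h))-(y(v)-y(h))$. We choose such a node, a \emph{hub}, for most edges. We want few distinct differences to occur, and we want them to be stable whenever most edges are.

\begin{lemma}\label{lem:hubs}
Let $B$ be a loopless undirected multigraph with $n$ nodes and $b\ge1$ edges. A randomized $O(b+n)$ time algorithm assigns hubs to some edges of $B$ so that the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item It outputs a list of $O(n^{1+1/k})$ pairs of nodes. Each edge $\{v,w\}$ with hub $h$ points to entries $(v,h)$ and $(w,h)$ of the list.
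\item Fix any $X\subseteq B$. Call an edge \emph{safe} if it has a hub and both its endpoints are joined to the hub by walks of at most $k$ edges of $B\setminus X$. The expected number of edges that are not safe is at most $b/4+O(|X|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi=\lceil(8n)^{1/k}\rceil$ and $\theta=b/(32k\xi n)$. Each node has a \emph{label}, which is a node, initially itself. We perform $k$ iterations of two steps.
\begin{enumerate}
\item For each node $v$ in turn, partition its remaining edges by the label of the other endpoint. Remove every part with at least $\theta$ edges, and give those edges that label as their hub.
\item Mark each possible label independently with probability $1/\xi$. For a node $v$ with $D_v>0$ remaining edges, let $Z_v$ count those whose other endpoint has a marked label. If $Z_v<D_v/(2\xi)$, then $v$ \emph{fails}. Otherwise $v$ picks one of the $Z_v$ edges uniformly at random and takes the old label of its other endpoint. All nodes do this simultaneously. Then the remaining edges at failed nodes are discarded.
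\end{enumerate}
With a scratch array indexed by labels, an iteration takes $O(b+n)$ time. We list one pair $(v,h)$ for each removed part, and the pair of each node and its label in each iteration. This gives at most $b/\theta+kn=O(n^{1+1/k})$ pairs and proves~(i).

\paragraph{Edges without a hub.}
After step~1 every part has fewer than $\theta$ edges. So $Z_v$ has mean $D_v/\xi$ and variance at most $\theta D_v/\xi$. By Chebyshev's inequality, $v$ fails with probability at most $4\theta\xi/D_v$. The expected number of discarded edges is therefore at most $k\cdot4\theta\xi n=b/8$. If an edge remains at the end, the labels of its endpoints were marked in all $k$ iterations. Such a label exists with probability at most $n\xi^{-k}\le1/8$. In total, at most $b/4$ edges get no hub, in expectation.

\paragraph{Edges with a hub.}
Tracing back the edges along which a label was passed gives a walk from a node to its label. At the start of iteration $j$, for an endpoint of a remaining edge, this walk has $j-1$ edges. Call the node \emph{bad} if its walk meets $X$. Let $N_j$ be the sum of the remaining degrees of bad nodes at that moment, so $N_1=0$.

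Condition on everything before step~2. A node $v$ picks a given edge $\{v,w\}$ with probability at most $(1/\xi)\cdot(2\xi/D_v)=2/D_v$. It is then bad only if this edge is in $X$ or $w$ was bad. Multiplying by $D_v$ and summing, we get
\[\mathbb{E}N_{j+1}\le4|X|+2\,\mathbb{E}N_j.\]
Hence $\sum_{j\le k}\mathbb{E}N_j=O(2^k|X|)=O(|X|)$. An edge $\{v,w\}$ that receives the label of $w$ as its hub is safe unless it lies in $X$ or $w$ is bad. So at most $|X|+\sum_{j\le k}N_j$ edges with a hub are not safe.
\end{proof}

\subsection{Listing the active edges}

\begin{lemma}\label{lem:list}
There is a randomized data structure that receives $y^0,\ldots,y^{R-1}$ one at a time and, after each, lists exactly the active edges. For every good sample, its expected total time is $O(m\log\lambda+R^2n^{1+1/k}\log^2n)$.
\end{lemma}

\begin{proof}
Each window \emph{receives} edges and \emph{holds} them until it \emph{releases} them. Before time $Q$ we report nothing. At a time $i\ge Q$ we process the windows containing $i$, from the epoch down to the leaf $\{i\}$. An epoch receives all edges at its first time. Any other window receives, at its first time, all edges that its parent has released so far, and at each later time those newly released by its parent. So a window receives each edge at most once. A leaf inspects the edges it receives and reports the active ones.

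A window that is not a leaf handles the edges arriving at time $i$ as follows. It releases those that are steep. It splits the others into \emph{batches}, placing $e$ in batch $r$ if $2^r\le\sigma(z^i_e)<2^{r+1}$. It applies Lemma~\ref{lem:hubs} to each nonempty batch, ignoring directions and using fresh randomness, and releases the edges without a hub. For every listed pair $(v,h)$ it stores $y^i(v)-y^i(h)$ and the edges pointing to the pair.

At each later time the window checks all its stored pairs. If the difference for a pair from batch $r$ has moved from its stored value by at least $2^r/4$, the window deletes the pair and releases those of its edges that it still holds.

\paragraph{Correctness.}
Consider a held edge that arrived with drop $z\le Q$ and joined batch $r$. Its drop has changed by less than $2^r/2\le\sigma(z)/2\le2Q-z$, so it is not active. Hence every active edge reaches the current leaf. The output is correct for all random choices. In particular, those choices do not affect the potentials, and the sets $X_I$ are fixed once $T$ is.

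\paragraph{Running time analysis.}
Consider a batch $B$ with index $r$ in a window $I$. Condition on all random choices made before it is processed, and use Lemma~\ref{lem:hubs} with $X=B\cap X_I$. During the rest of $I$, the drop along an edge of $B\setminus X$ stays within less than $\gamma2^{r+1}=2^r/(4k)$ of its current value. Adding these changes along a walk of at most $k$ edges shows that neither pair of a safe edge is ever deleted. So in expectation $I$ releases at most $|B|/4+O(|B\cap X_I|)$ edges of $B$.

Let $W$ be the total number of times an edge is received by a window. The batches of one window are disjoint. Edges are released for being steep $O(R\rho\log n)=O(m)$ times overall, by Lemma~\ref{lem:good} and~\eqref{eq:rho}. Each released edge is received by at most two children, and the epochs receive $O(m\log\lambda)$ edges. Therefore
\[\mathbb{E}W\le O(m\log\lambda)+2\Big(\tfrac14\,\mathbb{E}W+O\Big(m+\sum_I|X_I|\Big)\Big).\]
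As $W\le2Rm$ is bounded, Lemma~\ref{lem:good} gives $\mathbb{E}W=O(m\log\lambda)$.

Each received edge costs constant time, with batch indices read from a precomputed table. At each time, $O(\log n)$ windows form $O(\log n)$ batches each. Every batch costs a further $O(n)$ time to process, and has $O(n^{1+1/k})$ pairs, each checked at most $R$ times. This accounts for the second term of the bound.
\end{proof}

It remains to add up the costs.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Suppose the sample is good. By Lemmas~\ref{lem:final} and~\ref{lem:sqrt}, the algorithm returns a maximum flow of norm $O(\lambda)$.

We store the flows on main and helper arcs explicitly. For the side arcs of an edge we store only their total flow. By~\eqref{eq:cs}, this total and a table of prefix sums of the $\kappa_j$ determine the flow on the unique tight side arc. Lemma~\ref{lem:list} supplies the active edges. They are steep, so there are $O(\rho)$ of them. Each round thus builds a network with $O(M+\rho)$ arcs, whose scaled capacities are integers bounded by $n^{O(1)}$. Sorting the arcs, computing the maximum flow, and updating the potentials take $(M+\rho)n^{o(1)}$ time. By~\eqref{eq:rho}, all rounds together take
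\[R(M+\rho)n^{o(1)}\le\lambda^2n^{1+1/k+o(1)}+O(m).\]
The same bound covers sampling, finding $K$ by one scan, and the final call to Lemma~\ref{lem:sqrt}. Adding the cost in Lemma~\ref{lem:list}, and using $R=O(\lambda\log^3n)$ and $1/k<\varepsilon$, we get expected time $O(m\log\lambda+n^{1+\varepsilon}\lambda^2)$.

Stop the algorithm when it exceeds $16$ times this bound. By Lemma~\ref{lem:good} and Markov's inequality, it fails with probability at most $1/16+1/16$. It is thus a solver, and Lemma~\ref{lem:reduction} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
The first bound is Theorem~\ref{thm:dense} with $\varepsilon=\delta/3$. For the second, use the above solver when $\lambda\le n^{\delta/3}$. For larger $\lambda$ we have $\log n=O(\log\lambda)$, so the cold start based on Theorem~\ref{thm:known}(b) takes expected time $O(m\log^{O(1)}\lambda)$. Stopping it at eight times this bound gives a solver, and we apply Lemma~\ref{lem:reduction}.
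\end{proof}

\section{Limitations and open problems}

\paragraph{Sparse graphs.}
When $m=n^{1+o(1)}$, our improvement is only Theorem~\ref{thm:sqrt}, which beats the randomized cold start only for polylogarithmic errors. We do not know whether $O(m\log^{O(1)}\eta)$ time is possible on all graphs. Density is used in two places. We update every potential in every round, and Lemma~\ref{lem:hubs} relies on the abundance of cycles of constant length.

\paragraph{Removing the logarithm.}
Our data structure scans all edges once per epoch. It is open whether linear time is possible on polynomially dense graphs for polynomially large errors. We know no lower bound beyond the time needed to read the input.

\paragraph{Other error measures.}
Both algorithms use the fact that the correction has small norm, and not merely small value. They do not give the same bounds for the finer measure of~\cite{DVW}, which does not charge for the length of the correcting paths.

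\end{document}
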